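\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dbE}{\mathbb E}\newcommand{\dbP}{\mathbb P}\newcommand{\dbR}{\mathbb R}
\newcommand{\cM}{\mathcal M}\newcommand{\cP}{\mathcal P}\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}\newcommand{\sF}{\mathscr F}\newcommand{\sD}{\mathscr D}
\newcommand{\wh}{\widehat}\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgm}{\boldsymbol\sigma}

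\begin{document}
\title{\bf Perfect Memory of the Turnpike in Mean-Field Linear-Quadratic
Optimal Control Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} In a mean-field linear-quadratic problem with regime
switching, the population on the turnpike is the conditional law of the limit
state given the Markov chain. We ask how much of the history of the chain this
law retains at a single instant. We assume stabilizability, positive definite
weights, and data that depend only on the current regime. In every dimension,
for an open set of full measure of data and initial states, the law at one
instant determines the whole path of the chain since the initial time. On the
stationary turnpike it determines the whole infinite past, provided that the
closed-loop noise matrices are nonzero multiples of the identity and a
transversality condition holds. These two conditions hold for almost every
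scalar problem. Under them, no closed finite-dimensional family of laws can
serve as a turnpike, and the population process is exponentially ergodic in
Wasserstein distance but not ergodic in total variation. With additive
closed-loop noise, by contrast, the population is Gaussian and does not
determine the path.

\section{Introduction}

Fix a complete probability space $(\Omega,\sF,\dbP)$ carrying a scalar Brownian
motion $W(\cdot)$ and an independent Markov chain $\alpha(\cdot)$ on
$\cM=\{1,\dots,m_0\}$, $m_0\ge2$, with jump rates $\lambda_{\imath\jmath}>0$ for
$\imath\ne\jmath$. Let $\{\sF^\alpha_t\}$ be the augmented filtration of the
chain, and put $\dbE_t^\alpha=\dbE[\,\cdot\,|\sF_t^\alpha]$. The state equation is
\begin{equation}\label{state}
\begin{cases}
dX=\big[AX+\bar A\,\dbE^\alpha_tX+Bu+\bar B\,\dbE^\alpha_tu+b\big]dt\\
\qquad\quad+\big[CX+\bar C\,\dbE^\alpha_tX+Du+\bar D\,\dbE^\alpha_tu+\sigma\big]dW,\\
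X(0)=x\in\dbR^n,\qquad\alpha(0)=\imath,
\end{cases}
\end{equation}
and the cost functional is
\begin{align*}
J_T(x,\imath;u)=\dbE\int_0^T\Big[&\langle QX,X\rangle+2\langle SX,u\rangle
+\langle Ru,u\rangle+2\langle q,X\rangle+2\langle r,u\rangle\\
&+\langle\bar Q\,\dbE^\alpha_tX,\dbE^\alpha_tX\rangle
+2\langle\bar S\,\dbE^\alpha_tX,\dbE^\alpha_tu\rangle
+\langle\bar R\,\dbE^\alpha_tu,\dbE^\alpha_tu\rangle\Big]dt.
\end{align*}
For $\Gamma=A,B,C,D,Q,S,R$, set $\Gamma_1=\Gamma$ and
$\Gamma_2=\Gamma+\bar\Gamma$. Our standing assumption is the following.

\medskip\noindent{\bf(A1)} All the data, including $b,\sigma,q,r$, are functions
on $\cM$ evaluated at $\alpha(t)$. For $k=1,2$, the matrices $R_k$ and
$Q_k-S_k^\top R_k^{-1}S_k$ are symmetric and positive definite.

\medskip\noindent{\bf Problem (MF-LQ)$_T$.} Minimize $J_T(x,\imath;u)$ over the
square-integrable $\dbR^m$-valued controls that are progressively measurable in
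the filtration of $(W,\alpha)$.

\medskip Under a stabilizability condition, Mei, Rachev and Wang \cite{MRW}
proved the \emph{strong turnpike property} for this problem. In particular, the
optimal state $\bar X_T$ stays near a limit process $\bar X_\infty$:
\begin{equation}\label{STP}
\dbE|\bar X_T(t)-\bar X_\infty(t)|^2\le K(1+|x|^2)e^{-\delta_*(T-t)},
\qquad 0\le t\le T.
\end{equation}

Equation \eqref{state} describes one member of a large population. The noise $W$
is private and the regime $\alpha$ is shared. The population on the turnpike at
time $t$ is therefore the random probability measure
\[
\mu(t)=\operatorname{Law}\big(\bar X_\infty(t)\,\big|\,\sF_t^\alpha\big).
\]
With a single regime, $\mu(t)$ settles at one fixed law. With several regimes it
keeps moving, although the influence of the past decays exponentially and the
optimal feedback uses only the mean of $\mu(t)$. This suggests two questions.
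\emph{How much of the history of the regimes does the population remember? Can
the turnpike be described by finitely many parameters?}

Turnpike theorems come from growth theory \cite{DSS} and are well developed in
deterministic control, see for instance \cite{TZ}. For stochastic
linear-quadratic problems they begin with \cite{SWY}. Mean-field terms were added
in \cite{SY,BJ1}, regime switching in \cite{MWaY}, and both in \cite{MRW}, which
is the work closest to ours. Brownian common noise and graphon interactions have
since been treated in \cite{BJ2,BCJ}, and the ergodicity of conditional laws is
studied in \cite{DTM}. These works prove convergence to a limit. As far as we
know, the information held by the limit has not been examined.

There are also related results outside turnpike theory. In finite dimensions,
randomly switched flows have invariant densities and converge in total variation
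under bracket and accessibility conditions \cite{BH,BLMZ}. A switching signal can
be recovered from an output observed over a whole time interval \cite{VL}. An
initial law can be recovered from a terminal law when the coefficients are known
\cite{IORT}. In our problem the switching signal is unknown and only one instant
is observed. Our second question resembles the problem of finite-dimensional
filters \cite{HM}.

We show that the population typically forgets nothing. Here and below,
$\sigma$-fields are compared up to null sets. There are two cases.

\medskip
$\bullet$ {\bf Finite Past} (Theorem \ref{thm1}). Fix any dimensions $n,m$ and any
jump rates. For an open set of full measure of stabilizable data satisfying (A1)
and of initial states,
\begin{equation}\label{memory}
\sgm\{\mu(t)\}=\sF_t^\alpha\qquad\text{for every }t>0.
\end{equation}

$\bullet$ {\bf Infinite Past} (Theorem \ref{thm2}). Let $\mu^*$ be the stationary
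version of $\mu$. Suppose that the closed-loop noise matrices are nonzero
multiples of the identity and that a transversality condition holds, see (H2)
below. This is so for almost every problem with $n=1$. Then
\begin{equation}\label{memory*}
\sgm\{\mu^*(t)\}=\sgm\{\alpha(s):-\infty<s\le t\}.
\end{equation}
Under the same conditions the turnpike is infinite-dimensional, its time reversal
is deterministic, and the optimal feedback on it needs no observation of the
regime (Corollary \ref{cor}).

\medskip The cause is the state dependence of the private noise. With additive
closed-loop noise the population is Gaussian and \eqref{memory} is false. Example
\ref{ex} shows that an arbitrarily small multiplicative term can produce
\eqref{memory*} in a problem where, without it, the population does not even
determine the current regime.

The proofs follow the pattern of the classical ping-pong lemma for free products.
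We show that each regime leaves a recognizable trace on the population, and that
each sojourn can then be undone. For generic noise with $n\ge2$, the trace is the
limiting shape of the moments of high order. For isotropic noise, it is the only
point at which the marginal distribution functions fail to be analytic.

Section \ref{sec2} describes the turnpike and the non-degeneracy conditions.
Section \ref{sec3} finds the two traces. The main results are proved in Section
\ref{sec4}, and Section \ref{sec5} discusses what remains open.

\section{The Turnpike of Problem (MF-LQ)$_T$}\label{sec2}

\subsection{Orthogonal Decomposition and Stabilizability}

As in \cite{MWeY,MRW}, put $X_2=\dbE_t^\alpha X$ and $X_1=X-X_2$, and split $u$
in the same way. Let $\Lambda$ be the generator of $\alpha$. For
$\Theta_k:\cM\to\dbR^{m\times n}$ and symmetric
$\Sigma_k:\cM\to\dbR^{n\times n}$, $k=1,2$, define
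\begin{align*}
\cL_k^\Theta[\Sigma]={}&\Lambda[\Sigma_k]+\Sigma_k(A_k+B_k\Theta_k)
+(A_k+B_k\Theta_k)^\top\Sigma_k\\
&+(C_k+D_k\Theta_k)^\top\Sigma_1(C_k+D_k\Theta_k).
\end{align*}
Suppose that $b=\sigma=0$, that $u_k=\Theta_kX_k$, and that $X(0)$ is square
integrable and independent of $(W,\alpha)$. Then It\^o's formula gives
\begin{equation}\label{ito}
\frac d{dt}\dbE\sum_{k=1}^2\langle\Sigma_kX_k,X_k\rangle
=\dbE\sum_{k=1}^2\langle\cL_k^\Theta[\Sigma]X_k,X_k\rangle.
\end{equation}
We call $\Theta$ a \emph{stabilizer} if $\cL_k^\Theta[\Sigma]<0$, $k=1,2$, for
some positive definite $\Sigma_1,\Sigma_2$. In that case \eqref{ito} yields
\begin{equation}\label{decay}
\dbE|X(t)|^2\le Ke^{-\delta_*t}\,\dbE|X(0)|^2 .
\end{equation}
The positive constants $K$ and $\delta_*$ may change from line to line.

\medskip\noindent{\bf(A2)} A stabilizer exists.

\medskip We recall \cite[Proposition 3.1 and Theorem 4.1]{MRW}, which build on
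\cite{MWeY}. For data that depend only on the regime, the backward stochastic
equations of those papers reduce to the linear system \eqref{eta}.

\begin{theorem}\label{known}
Suppose {\rm(A1)} and {\rm(A2)} hold. Write $\mathcal R_k=R_k+D_k^\top P_1D_k$.
The system
\begin{equation}\label{ARE}
\begin{cases}
\Lambda[P_k]+P_kA_k+A_k^\top P_k+C_k^\top P_1C_k+Q_k
-\Theta_k^\top\mathcal R_k\Theta_k=0,\\
\mathcal R_k\Theta_k+B_k^\top P_k+D_k^\top P_1C_k+S_k=0,\qquad k=1,2,
\end{cases}
\end{equation}
has exactly one solution with $P_k>0$ and $\Theta$ a stabilizer. Put
$\wh A_k=A_k+B_k\Theta_k$ and $\wh C_k=C_k+D_k\Theta_k$, and let $(\eta,v)$ solve
\begin{equation}\label{eta}
\begin{cases}
\Lambda[\eta]+\wh A_2^\top\eta+P_2b+\wh C_2^\top P_1\sigma+q+\Theta_2^\top r=0,\\
\mathcal R_2v+B_2^\top\eta+D_2^\top P_1\sigma+r=0.
\end{cases}
\end{equation}
Then \eqref{STP} holds, where $\bar X_\infty$ solves \eqref{state} under the
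feedback $u=\Theta_1X_1+\Theta_2X_2+v$.
\end{theorem}

System \eqref{eta} is uniquely solvable. Indeed, if
$\Lambda[\eta]+\wh A_2^\top\eta=0$, then $\dbE\langle\eta,X_2\rangle$ is constant
along the homogeneous closed-loop system, and \eqref{decay} forces $\eta=0$.

\subsection{The Flow of Conditional Laws}

Put $\wh b=b+B_2v$, $\wh\sigma=\sigma+D_2v$, and
\[
f_\imath(y)=\wh A_2(\imath)y+\wh b(\imath),\qquad
g_\imath(y)=\wh C_2(\imath)y+\wh\sigma(\imath).
\]
While the regime equals $\imath$, the closed-loop equation is
\begin{equation}\label{frozen}
dX=\big[\wh A_1(\imath)(X-y)+f_\imath(y)\big]dt
+\big[\wh C_1(\imath)(X-y)+g_\imath(y)\big]dW,\qquad y=\dbE X,
\end{equation}
and the mean solves $\dot y=f_\imath(y)$. Let $(\cP_2,\cW_2)$ be the quadratic
Wasserstein space over $\dbR^n$. Denote by $\Phi^\imath_\tau(\nu)$ the law of
$X(\tau)$ in \eqref{frozen} when $X(0)$ has law $\nu\in\cP_2$ and is independent
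of $W$. By the usual estimates for linear equations, $\Phi^\imath$ is a jointly
continuous semiflow on $\cP_2$ that preserves the finiteness of each moment.

A \emph{history} is a finite or infinite list
$h=((\imath_1,\tau_1),(\imath_2,\tau_2),\dots)$ of sojourns, the most recent
first, with $0<\tau_l<\infty$ and $\imath_{l+1}\ne\imath_l$. Its \emph{duration}
is $\sum_l\tau_l$. For finite $h$ put
\[
\Phi_h=\Phi^{\imath_1}_{\tau_1}\circ\Phi^{\imath_2}_{\tau_2}\circ\cdots.
\]
Let $h(s,t)$ be the history of $\alpha$ between the times $s$ and $t$, and let
$\Phi_{s,t}=\Phi_{h(s,t)}$. Then $h(0,t)$ generates $\sF^\alpha_t$, and
$\mu(t)=\Phi_{0,t}(\delta_x)$ because $W$ and $\alpha$ are independent. Every
finite sequence of regimes that starts at $\alpha(0)$ and has distinct neighbours
occurs on $[0,t]$ with positive probability. Given that sequence, the jump times
have a positive density on the simplex $\{0<t_1<\dots<t_p<t\}$.

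To define the stationary turnpike, let $\alpha$ be stationary and indexed by
$\dbR$. We use the standard pullback construction, see for instance \cite{LMR}.
Write $\mu_T(t)=\operatorname{Law}(\bar X_T(t)\,|\,\sF^\alpha_t)$.

\begin{proposition}\label{stationary}
Suppose {\rm(A1)} and {\rm(A2)} hold. The limit
$\mu^*(t)=\lim_{s\to-\infty}\Phi_{s,t}(\delta_0)$ exists in mean square for
$\cW_2$. The pair $(\alpha,\mu^*)$ is stationary, and
$\mu^*(t)=\Phi_{s,t}(\mu^*(s))$ for $s\le t$. Moreover, for $\nu\in\cP_2$,
\begin{gather}
\dbE\,\cW_2^2(\Phi_{0,t}(\nu),\mu^*(t))
\le K\big(1+\cW_2^2(\nu,\delta_0)\big)e^{-\delta_*t},\label{ergodic}\\
\dbE\big[\cW_2^2(\mu_T(t),\mu^*(t))\,\big|\,\alpha(0)=\imath\big]
\le K(1+|x|^2)\big(e^{-\delta_*t}+e^{-\delta_*(T-t)}\big).\label{twosided}
\end{gather}
\end{proposition}

\begin{proof}
The difference of two closed-loop solutions solves the homogeneous equation.
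Couple their initial values optimally, and use \eqref{decay} and the Markov
property. For random $\nu,\nu'$ determined by the chain up to time $s$, this gives
\begin{equation}\label{contr}
\dbE\,\cW_2^2(\Phi_{s,t}(\nu),\Phi_{s,t}(\nu'))
\le Ke^{-\delta_*(t-s)}\,\dbE\,\cW_2^2(\nu,\nu').
\end{equation}
Take $\nu=\delta_0$ and $\nu'=\Phi_{s',s}(\delta_0)$ with $s-1\le s'\le s$. The
increments of $s\mapsto\Phi_{s,t}(\delta_0)$ are then exponentially small, so the
limit exists. Stationarity and the flow identity pass to the limit. Propagating
from integer times gives a version that satisfies the flow identity for all
$s\le t$ at once. Finally, \eqref{contr} gives \eqref{ergodic}, and
\eqref{ergodic} together with \eqref{STP} gives \eqref{twosided}.
\end{proof}

\subsection{Non-Degeneracy Conditions}

If $\wh C_1(\imath)$ is invertible, the diffusion coefficient in \eqref{frozen}
vanishes at exactly one point,
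\[
z_\imath(y)=y-\wh C_1(\imath)^{-1}g_\imath(y).
\]
We use two alternative hypotheses.

\medskip\noindent{\bf(H1)} Each $\wh C_1(\imath)$ has $n$ distinct nonzero
eigenvalues. One of them, $\gamma_\imath$, satisfies $\im\gamma_\imath\ge0$,
$\re\gamma_\imath\ne0$, and $|\re\gamma_\imath|>|\re\gamma|$ for every eigenvalue
$\gamma\notin\{\gamma_\imath,\bar\gamma_\imath\}$. Let $e_\imath$ and
$\ell_\imath$ be right and left eigenvectors for $\gamma_\imath$, real if
$\gamma_\imath$ is real, with $\ell_\imath^\top e_\imath=1$. For
$\jmath\ne\imath$, we have $\ell_\jmath^\top e_\imath\ne0$, and $e_\jmath$ is not
a complex multiple of $e_\imath$ or of $\bar e_\imath$.

\medskip\noindent{\bf(H2)} $\wh C_1(\imath)=c_\imath I$ with $c_\imath\ne0$ for
every $\imath$. The set
\[
\cE=\{y\in\dbR^n: z_\imath(y)=z_\jmath(y)\text{ for some }\imath\ne\jmath\}
\]
is finite, and no $f_\jmath$, $\jmath\in\cM$, vanishes at a point of $\cE$.

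\medskip The corresponding conditions on the initial pair $(x,\imath)$ are
\begin{gather}
\ell_\imath^\top g_\imath(x)\ne0,\label{I1}\\
f_\imath(x)\ne f_\jmath(x)\quad\text{for all }\jmath\ne\imath.\label{I2}
\end{gather}
These conditions concern the closed-loop coefficients, so we must check that
optimization does not force them to fail. Fix $n$, $m$ and $\Lambda$, and let
$\sD$ be the set of data satisfying (A1) and (A2). It is an open subset of a
Euclidean space, since the inequalities involved are strict.

\begin{proposition}\label{generic}
There is an open subset of $\sD\times\dbR^n$ of full Lebesgue measure on which
the following holds for every $\imath\in\cM$. If $n\ge2$, then {\rm(H1)} and
\eqref{I1} are satisfied. If $n=1$, then {\rm(H2)} and \eqref{I2} are satisfied.
\end{proposition}

\begin{proof}
Let $\mathcal G$ map the data to
$(\wh A_1,\wh A_2,\wh C_1,\wh C_2,\wh b,\wh\sigma)$. We first show that
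$\mathcal G$ is a smooth submersion.

Eliminate $\Theta$ from \eqref{ARE}. The derivative of the resulting equation
with respect to $(P_1,P_2)$, at the solution, is $\cL^\Theta$. This operator is
injective by \eqref{ito} and \eqref{decay}. Being a stabilizer is an open
condition. Hence the implicit function theorem and the uniqueness in Theorem
\ref{known} show that $P,\Theta,\eta,v$ depend smoothly on the data.

Now fix a point of $\sD$, and freeze $B_k,D_k,R_k,P_k,\Theta_k,\eta,v$. Given
nearby closed-loop coefficients, define
\[
A_k=\wh A_k-B_k\Theta_k,\quad C_k=\wh C_k-D_k\Theta_k,\quad
b=\wh b-B_2v,\quad\sigma=\wh\sigma-D_2v.
\]
Then define $Q_k,S_k$ by \eqref{ARE} and $r,q$ by \eqref{eta}. For small
perturbations these data lie in $\sD$ and $\Theta$ remains a stabilizer. We have
constructed a smooth local right inverse of $\mathcal G$ through the given point,
so $\mathcal G$ is a submersion.

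Preimages of closed null sets under a submersion are closed and null. It
therefore suffices to work in the space of closed-loop coefficients and initial
states, and to find there an open dense semialgebraic set on which the conditions
hold.

For $n\ge2$, conditions (H1) and \eqref{I1} are open and semialgebraic. To see
that they are dense, first perturb the eigenvalues. Then conjugate the matrices
$\wh C_1(\jmath)$, one after another, by real matrices $G$ close to $I$. Each
requirement on the eigenvectors fails only on the kernel of a nonzero linear
function of $G$ or of $G^{-1}$. Finally, perturb $\wh\sigma$ to obtain \eqref{I1}.

For $n=1$, add the requirement that the affine functions $z_\imath$ have distinct
slopes. The resulting set is open and semialgebraic. It is dense because we can
first perturb $\wh C_1,\wh C_2$ and then perturb $\wh b$, which does not move
$\cE$.
\end{proof}

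\section{Traces of the Current Regime}\label{sec3}

In this section $X$ solves \eqref{frozen} in a fixed regime $\imath$, with initial
law $\nu$. Put $Z(t)=X(t)-z_\imath(y(t))$. Then
\begin{equation}\label{Z}
dZ=\big[\wh A_1Z+\beta(t)\big]dt+\wh C_1Z\,dW,
\end{equation}
where $\beta$ is a smooth deterministic function, determined by $y(\cdot)$.

\subsection{High Moments}

Write $\|\cdot\|_N$ for the norm of $L^N(\Omega)$, where $N$ runs through the even
integers.

\begin{lemma}\label{moments}
Suppose {\rm(H1)} holds, all moments of $\nu$ are finite, and
\begin{equation}\label{cone}
\liminf_{N\to\infty}\frac{\|\ell_\imath^\top Z(0)\|_N}{1+\|X(0)\|_N}>0.
\end{equation}
Then for each $\tau>0$ there are numbers $M_N\to\infty$ such that
\begin{equation}\label{shape}
\lim_{N\to\infty}\frac{\|\xi^\top X(\tau)\|_N}{M_N}=|\xi^\top e_\imath|,
\qquad\xi\in\dbR^n.
\end{equation}
Moreover, $\Phi^\imath_\tau(\nu)$, taken as an initial law, satisfies \eqref{cone}
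in every regime $\jmath\ne\imath$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $N$. Let
$\gamma^1=\gamma_\imath,\gamma^2,\dots,\gamma^n$ be the eigenvalues of $\wh C_1$.
Let $Z^1=\ell_\imath^\top Z,Z^2,\dots,Z^n$ be the coordinates of $Z$ in an
eigenbasis that starts with $e_\imath$ and is closed under conjugation. Let $J$
be the set of $j$ with $\gamma^j\notin\{\gamma_\imath,\bar\gamma_\imath\}$, and put
\[
U(t)=\|Z^1(t)\|_N,\qquad V(t)=1+\sum_{j\in J}\|Z^j(t)\|_N.
\]

\emph{Step 1: the first coordinate dominates.} By \eqref{Z}, we have
$dZ^j=\Delta^jdt+\gamma^jZ^jdW$, where $\Delta^j$ is adapted and
$\|\Delta^j\|_N\le K(U+V)$ on $[0,\tau]$. Therefore
\begin{equation}\label{voc}
Z^j(t)=\Xi^j(s,t)Z^j(s)+\int_s^t\Xi^j(s',t)\Delta^j(s')\,ds',
\end{equation}
where $\Xi^j(s,t)=\exp\{\gamma^j(W(t)-W(s))-\tfrac12(\gamma^j)^2(t-s)\}$. This
factor is independent of the past up to time $s$, and
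\[
\|\Xi^j(s,t)\|_N=e^{\kappa_j(t-s)},\qquad
\kappa_j=\tfrac N2(\re\gamma^j)^2-\tfrac12\re\big((\gamma^j)^2\big).
\]
Minkowski's inequality gives
\[
\Big|\,\|Z^j(t)\|_N-e^{\kappa_j(t-s)}\|Z^j(s)\|_N\Big|
\le K\int_s^te^{\kappa_j(t-s')}(U+V)(s')\,ds'.
\]
Thus $U$ and $V$ are Lipschitz in $t$. By (H1) there is $d>0$ such that, for
almost every $t$,
\begin{equation}\label{UV}
\dot U\ge\kappa_1U-K(U+V),\qquad\dot V\le(\kappa_1-dN)V+K(U+V).
\end{equation}
While $U>0$, the ratio $\phi=V/U$ therefore satisfies
$\dot\phi\le-dN\phi+K(1+\phi)^2$.

By \eqref{cone}, there is $L$ with $\phi(0)\le L$ for all large $N$. As long as
$\phi\le2L$, we have $U\ge1/(2L)$ and
\[
\phi(t)\le Le^{-dNt}+\frac{K(1+2L)^2}{dN}.
\]
For large $N$ the right side is less than $2L$, so the estimate holds on all of
$[0,\tau]$. Hence $V(\tau)/U(\tau)\to0$. Since $V\ge1$, we also have
$U(\tau)\to\infty$.

If $\gamma_\imath$ is real, then $\xi^\top X(\tau)$ differs from
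$(\xi^\top e_\imath)Z^1(\tau)$ by a term of norm $O(V(\tau))$. This proves
\eqref{shape} with $M_N=U(\tau)$.

\emph{Step 2: a non-real leading eigenvalue.} Now the main term is
$2\re\big((\xi^\top e_\imath)Z^1(\tau)\big)$. Take $M_N=2U(\tau)$. It suffices to
show that, for every complex $\omega$ with $|\omega|=1$,
\begin{equation}\label{phase}
\liminf_{N\to\infty}\|\re(\omega Z^1(\tau))\|_N\big/U(\tau)\ge1 .
\end{equation}
From \eqref{UV} and $\phi\le2L$ we get $e^{\kappa_1(\tau-s)}U(s)\le KU(\tau)$ for
$s\in[0,\tau]$. Fix a small $\e>0$ and write $\Xi=\Xi^1(\tau-\e,\tau)$. Then
\eqref{voc} gives
\[
\|Z^1(\tau)-\Xi Z^1(\tau-\e)\|_N\le K\e\,U(\tau),
\]
with $K$ independent of $\e$. Weighting $\dbP$ by $|\Xi|^N/\dbE|\Xi|^N$ only
shifts the mean of $W(\tau)-W(\tau-\e)$. So, for every complex number $\zeta$,
\[
\|\re(\zeta\,\Xi)\|_N\ge\theta_N|\zeta|\,\|\Xi\|_N,\qquad
\theta_N=\inf_{\psi\in\dbR}\big\|\cos\big((\im\gamma_\imath)W(\e)+\psi\big)\big\|_N .
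\]
Here $\theta_N\to1$, because $(\im\gamma_\imath)W(\e)$ modulo $2\pi$ has a density
bounded away from zero. Conditioning on $Z^1(\tau-\e)$, we obtain
\[
\|\re(\omega Z^1(\tau))\|_N\ge\big[\theta_N(1-K\e)-K\e\big]U(\tau).
\]
Letting $N\to\infty$ and then $\e\to0$ proves \eqref{phase}.

\emph{Step 3: the next regime.} Since $\ell_\jmath^\top e_\imath\ne0$, one of the
real vectors $\xi=\re\ell_\jmath$, $\xi=\im\ell_\jmath$ has
$\xi^\top e_\imath\ne0$. By \eqref{shape}, both
$\|\ell_\jmath^\top X(\tau)\|_N$ and $\|X(\tau)\|_N$ are of the exact order $M_N$.
As $M_N\to\infty$, subtracting the constant $z_\jmath(y(\tau))$ does not change
this order.
\end{proof}

Call a pair $(h,x)$, with $h$ a finite history, \emph{admissible} if $h$ is empty
or \eqref{I1} holds for the oldest regime in $h$.

\begin{proposition}\label{free1}
Suppose {\rm(H1)} holds, and let $(h,x)$ and $(h',x')$ be admissible. If
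$\Phi_h(\delta_x)$ and $\Phi_{h'}(\delta_{x'})$ have the same moments, then $h=h'$
and $x=x'$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{moments} along a nonempty history $h$, one sojourn at a time. It
shows that $\Phi_h(\delta_x)$ satisfies \eqref{shape} for the most recent regime
of $h$.

We use induction on the total number of sojourns in $h$ and $h'$. If both are
empty, then $x=x'$. It cannot happen that exactly one is empty, since
$M_N\to\infty$ while the $L^N$ norms of a constant are bounded.

Suppose that both are nonempty, with most recent sojourns $(\imath,\tau_1)$ and
$(\jmath,\tau_1')$. By \eqref{shape}, the seminorms $|\xi^\top e_\imath|$ and
$|\xi^\top e_\jmath|$ are proportional. Hence so are the polynomials
$(\xi^\top e_\imath)(\xi^\top\bar e_\imath)$ and
$(\xi^\top e_\jmath)(\xi^\top\bar e_\jmath)$. Unique factorization and (H1) give
$\imath=\jmath$.

Consider the last $\min\{\tau_1,\tau_1'\}$ units of time. On this interval the two
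means solve $\dot y=f_\imath(y)$ with the same terminal value, so they coincide.
By It\^o's formula, the moments of order at most $N$ of the two solutions then
solve the same closed linear differential system. They coincide at the end of the
interval, and hence at its beginning.

Removing this interval from both histories leaves two admissible pairs with equal
moments and fewer sojourns in total. They are equal by induction, and therefore
$(h,x)=(h',x')$.
\end{proof}

The durations of $h$ and $h'$ were not assumed equal. Under (H1) and \eqref{I1},
the population thus also reveals its age and its initial state.

\subsection{Analytic Singularities}

The stationary population need not have moments of all orders. For the infinite
past we therefore need a trace that appears for every initial law in $\cP_2$.

Assume that $\wh C_1(\imath)=cI$ with $c\ne0$. Fix $\tau>0$ and $\xi\in\dbR^n$,
and put $Y(t)=\xi^\top e^{\wh A_1(\tau-t)}Z(t)$ for $t\ge0$. By \eqref{Z},
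\[
dY=\beta_0(t)\,dt+cY\,dW,\qquad\beta_0(t)=\xi^\top e^{\wh A_1(\tau-t)}\beta(t).
\]
Let $F(t,\rho)=\dbP(Y(t)>\rho)$. It\^o's formula, applied to primitives of test
functions, shows that $F_t=\frac{c^2}2(\rho^2F_\rho)_\rho-\beta_0F_\rho$ in the
sense of distributions. Hence $G(t,w)=F(t,e^w)$ is a bounded solution of
\begin{equation}\label{G}
G_t=\tfrac{c^2}2G_{ww}+a(t,w)G_w,\qquad a(t,w)=\tfrac{c^2}2-\beta_0(t)e^{-w}.
\end{equation}
It is weakly continuous in $t\ge0$, and it is smooth for $t>0$ by interior
parabolic regularity.

The next proof uses domains of analyticity that widen with time, a familiar device
for parabolic equations, see for instance \cite{GK}.

\begin{lemma}\label{entire}
The function $G(\tau,\cdot)$ extends to an entire function, which is bounded on
every half-strip $\{\re w\ge w_0,\ |\im w|\le\pi\}$.
\end{lemma}

\begin{proof}
Fix $L>0$. For $0\le t\le\tau$ let
\[
\mathcal O_t=\big\{w\in\mathbb C:|\im w|\le\min\{\tfrac12(\re w)^+,\,Lt\}\big\}.
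\]
This closed set contains $\dbR$. For $t>0$, let $\cH_t$ be the Banach algebra of
bounded continuous functions on $\mathcal O_t$ that are holomorphic in its
interior, with the supremum norm. Put $\cH_0=L^\infty(\dbR)$.

Let $p_t(w)=(2\pi c^2t)^{-1/2}e^{-w^2/(2c^2t)}$. The convolution of $p_t$ with a
bounded function on $\dbR$ is entire. We claim that, for $0\le s<t\le\tau$,
\begin{equation}\label{heat}
\|p_{t-s}*\varphi\|_{\cH_t}+\sqrt{t-s}\,\|p_{t-s}'*\varphi\|_{\cH_t}
\le K\|\varphi\|_{\cH_s},
\end{equation}
where $K$ depends only on $c,L,\tau$. Take $w\in\mathcal O_t$, and suppose by
symmetry that $\im w\ge0$. By Cauchy's theorem, the convolutions at $w$ may be
computed along the contour
\[
\zeta(\rho)=\rho+\mathrm i\min\{\tfrac12\rho^+,\ \im w,\ Ls\},\qquad\rho\in\dbR,
\]
which lies in $\mathcal O_s$. On this contour
$|\im(w-\zeta)|\le\frac12|\re w-\rho|+L(t-s)$. It follows that
\[
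\re\big((w-\zeta)^2\big)\ge\tfrac12|\re w-\rho|^2-2L^2(t-s)^2 .
\]
Integration in $\rho$ gives \eqref{heat}.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on
$[-1,\infty)$. By \eqref{G}, the function $H=\chi G$ satisfies
\[
H_t-\tfrac{c^2}2H_{ww}=(aH+\psi_1)_w-a_wH+\psi_0,
\]
where $\psi_1=-c^2\chi'G$ and $\psi_0=(\frac{c^2}2\chi''-a\chi')G$. These two
functions are supported in $[-2,-1]$, so they belong to $\cH_t$ when extended by
zero. We may also cut $a$ off smoothly to the left of $-3$ without changing the
equation. Then $a,a_w,\psi_0,\psi_1$ are bounded in $\cH_t$, uniformly in
$t\le\tau$.

Since $H$ is bounded, Duhamel's formula gives $H=H^0+\mathcal VH$ on $\dbR$, where
\begin{align*}
H^0(t)&=p_t*H(0)+\int_0^t\big[p'_{t-s}*\psi_1(s)+p_{t-s}*\psi_0(s)\big]ds,\\
(\mathcal VH)(t)&=\int_0^t\big[p'_{t-s}*(aH)(s)-p_{t-s}*(a_wH)(s)\big]ds.
\end{align*}
By \eqref{heat} and induction,
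\[
\|(\mathcal V^jH^0)(t)\|_{\cH_t}\le K^{j+1}t^{j/2}\big/\Gamma(1+j/2).
\]
So $\sum_j(\mathcal V^jH^0)(\tau)$ converges in $\cH_\tau$. The same estimate in
$L^\infty(\dbR)$ shows that $\mathcal V^jH\to0$, and hence the sum equals $H(\tau)$
on $\dbR$.

We have shown that $G(\tau,\cdot)$ extends boundedly and holomorphically from
$(0,\infty)$ to the interior of $\mathcal O_\tau$. A real translation in $w$ only
multiplies $\beta_0$ by a constant in \eqref{G}. The conclusion therefore holds
for every real translate of this domain and for every $L$. These convex domains
exhaust $\mathbb C$, and each half-strip lies in one of them.
\end{proof}

The Liouville argument below is in the spirit of Goodman's observation that
representations of the affine group of the line may have no nonzero entire vectors
\cite{Go}.

\begin{lemma}\label{singular}
Suppose $\wh C_1(\imath)=cI$ with $c\ne0$. Let $\nu\in\cP_2$, $\tau>0$ and
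$\xi\in\dbR^n\setminus\{0\}$. Then $\rho\mapsto\dbP(\xi^\top X(\tau)>\rho)$ is
real analytic at every point except $\xi^\top z_\imath(y(\tau))$, and it is not
real analytic at that point.
\end{lemma}

\begin{proof}
We must show that $0$ is the only singular point of $F(\tau,\cdot)$. Analyticity
on $(0,\infty)$ follows from Lemma \ref{entire}. Replacing $\xi$ by $-\xi$ gives
analyticity on $(-\infty,0)$.

Suppose that $F(\tau,\cdot)$ agrees near $0$ with a function $\widetilde F$ that is
holomorphic in a disc. Then $G(\tau,w)=\widetilde F(e^w)$ on a left half-plane.
The entire function $G(\tau,\cdot)$ is therefore $2\pi\mathrm i$-periodic and
bounded on a left half-plane. By periodicity and Lemma \ref{entire}, it is bounded
on $\mathbb C$, and so it is constant. The constant is $F(\tau,+\infty)=0$, whence
$\widetilde F\equiv0$. The same argument for $-\xi$ gives
$1-\widetilde F\equiv0$, a contradiction.
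\end{proof}

To undo a sojourn we use the following special case of the backward uniqueness
theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS}. \emph{Let $\varphi$ be
bounded and smooth on $[t_0,\tau]\times[w_0,\infty)$, with
$|\varphi_t-\frac{c^2}2\varphi_{ww}|\le K(|\varphi|+|\varphi_w|)$ and
$\varphi(\tau,\cdot)=0$. Then $\varphi\equiv0$.} No boundary condition at $w_0$ is
required.

\begin{lemma}\label{injective}
If $\wh C_1(\imath)=cI$ with $c\ne0$, then $\Phi^\imath_\tau$ is injective on
$\cP_2$.
\end{lemma}

\begin{proof}
Let $\Phi^\imath_\tau(\nu)=\Phi^\imath_\tau(\nu')$. The two means agree at time
$\tau$, and hence at all times. For each $\xi$, the two functions $G$ therefore
solve the same equation \eqref{G} and agree at time $\tau$. The coefficient $a$ is
bounded on $[t_0,\tau]\times[w_0,\infty)$ for all $t_0>0$ and $w_0\in\dbR$. So the
two functions agree on $(0,\tau]\times\dbR$.

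Using $-\xi$ as well, we see that the two laws of $Y(t)$ agree for $0<t\le\tau$.
By continuity they agree for $t=0$. Since $\xi$ is arbitrary and $e^{\wh A_1\tau}$
is invertible, the Cram\'er--Wold theorem gives $\nu=\nu'$.
\end{proof}

An \emph{ancestry} of $\nu_0\in\cP_2$ is a nonempty history
$((\imath_l,\tau_l))_l$, finite or infinite, together with laws $\nu_l\in\cP_2$
such that $\nu_{l-1}=\Phi^{\imath_l}_{\tau_l}(\nu_l)$ for each $l$. It is
\emph{regular} if, for each sojourn $l$, the mean of $\nu_{l-1}$ lies outside
$\cE$.

\begin{proposition}\label{free2}
Suppose {\rm(H2)} holds. For each $t\in(0,\infty]$, a law $\nu_0\in\cP_2$ has at
most one regular ancestry of duration $t$.
\end{proposition}

\begin{proof}
Suppose that a law with mean $y$ lies in the ranges of both $\Phi^\imath_\tau$ and
$\Phi^\jmath_{\tau'}$, where $\tau,\tau'>0$. By Lemma \ref{singular},
$\xi^\top z_\imath(y)=\xi^\top z_\jmath(y)$ for all $\xi$. Therefore
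\begin{equation}\label{pingpong}
\imath=\jmath\quad\text{or}\quad y\in\cE.
\end{equation}

Take two regular ancestries of duration $t$, and mark the second with primes. By
\eqref{pingpong}, $\imath_1=\imath_1'$. Suppose that $\tau_1<\tau_1'$. The first
ancestry then has a second sojourn, and Lemma \ref{injective} gives
\[
\Phi^{\imath_2}_{\tau_2}(\nu_2)=\nu_1=\Phi^{\imath_1}_{\tau_1'-\tau_1}(\nu_1').
\]
The mean of $\nu_1$ is outside $\cE$ and $\imath_2\ne\imath_1$, which contradicts
\eqref{pingpong}. By symmetry $\tau_1=\tau_1'$, and Lemma \ref{injective} gives
$\nu_1=\nu_1'$. Since the durations are equal, either both ancestries end here or
both continue. In the second case we repeat the argument with $\nu_1$.
\end{proof}

\section{Perfect Memory of the Turnpike}\label{sec4}

It remains to pass from single histories to the Markov chain. We use the
Lusin--Souslin theorem \cite[Theorem 15.1]{Ke}: an injective Borel map between
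standard Borel spaces has a Borel range and a Borel inverse. We also need to know
that the chain does not jump while the mean is in $\cE$.

\begin{lemma}\label{avoid}
Suppose {\rm(H2)} holds, and let $y(\cdot)$ be a solution of
$\dot y=f_{\alpha(t)}(y)$ that is adapted to the chain. Almost surely, the set
$\{t:y(t)\in\cE\}$ is countable and contains no jump time of $\alpha$.
\end{lemma}

\begin{proof}
The set $\cE$ is finite, and the one-sided derivatives of $y$ are nonzero whenever
$y\in\cE$. So the visits to $\cE$ are isolated, and hence countable. The process
$y$ is continuous and adapted, and thus predictable. The expected number of jumps
during these visits is therefore at most
$\max_\imath|\lambda_{\imath\imath}|\,\dbE\int\mathbf 1_{\{y(t)\in\cE\}}dt=0$.
\end{proof}

\noindent{\it Finite Past.} We begin with the limit process $\bar X_\infty$
started from $(x,\imath)$.

\begin{theorem}\label{thm1}
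Suppose {\rm(A1)} and {\rm(A2)} hold. Assume either {\rm(H1)} and \eqref{I1}, or
{\rm(H2)} and \eqref{I2}. Then
\[
\sgm\{\mu(t)\}=\sF_t^\alpha\qquad\text{for every }t>0.
\]
In particular, for all $n,m\ge1$, this holds for every initial regime on an open
subset of $\sD\times\dbR^n$ of full Lebesgue measure.
\end{theorem}

\begin{proof}
The histories of duration $t$ that start in regime $\imath$ form a countable union
of simplices. On each simplex the map $h\mapsto\Phi_h(\delta_x)$ is continuous. By
the Lusin--Souslin theorem, it suffices to show that this map is injective on a
Borel set that contains $h(0,t)$ almost surely. Under (H1) and \eqref{I1} it is
injective everywhere, by Proposition \ref{free1}.

Assume (H2) and \eqref{I2}. Fix a sequence of regimes with at least one jump, the
first jump being from $\imath$ to $\jmath$. The mean $y(t)$ is a real analytic
function of the jump times $t_1<\dots<t_p$. Its derivative in $t_1$ is an
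invertible matrix applied to $f_\imath(y(t_1))-f_\jmath(y(t_1))$. By \eqref{I2},
this is nonzero for small $t_1$. Thus $y(t)$ is not constant, and it lies in the
finite set $\cE$ only on a null set of jump times.

Together with Lemma \ref{avoid}, this shows that almost every history with a jump
gives a regular ancestry of $\mu(t)$. By Proposition \ref{free2}, the map is
injective on the Borel set of histories that give regular ancestries. If the
history without jumps is not in this set, then its image has mean in $\cE$. That
image differs from all the others, so this history can be added to the set.

The last assertion follows from Proposition \ref{generic}.
\end{proof}

\noindent{\it Infinite Past.} From now on the chain is stationary and indexed by
$\dbR$ whenever $\mu^*$ appears.

\begin{theorem}\label{thm2}
Suppose {\rm(A1)}, {\rm(A2)} and {\rm(H2)} hold. Then
\[
\sgm\{\mu^*(t)\}=\sgm\{\alpha(s):-\infty<s\le t\}\qquad\text{for every }t\in\dbR.
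\]
If $n=1$, this holds on an open subset of $\sD$ of full Lebesgue measure.
\end{theorem}

\begin{proof}
Let $y^*(t)$ be the mean of $\mu^*(t)$. By Lemma \ref{avoid} and Fubini's theorem,
$\dbP(y^*(t)\in\cE)=0$ for almost every $t$. By stationarity this holds for every
$t$. Using Lemma \ref{avoid} again, we see that the history $h(-\infty,t)$ and the
values of $\mu^*$ at the jump times before $t$ almost surely form a regular
ancestry of $\mu^*(t)$, of infinite duration.

By construction, these laws and $\mu^*(t)$ are Borel functions of $h(-\infty,t)$
outside a null set. Proposition \ref{free2} shows that the map
$h(-\infty,t)\mapsto\mu^*(t)$ is injective on a Borel set of full probability. The
Lusin--Souslin theorem gives the first assertion, and Proposition \ref{generic}
gives the second.
\end{proof}

\begin{corollary}\label{cor}
Suppose {\rm(A1)}, {\rm(A2)} and {\rm(H2)} hold.

{\rm(i)} For each $s\ge0$ there is a Borel map $\Psi_s$ such that, for every $t$,
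\[
(\alpha(t-s),\mu^*(t-s))=\Psi_s(\mu^*(t))\quad\text{a.s.}
\]
In particular, on the stationary turnpike the feedback of Theorem \ref{known} is a
time-independent function of the individual state and the current population.

{\rm(ii)} Given the chain, let $\xi_1,\xi_2,\dots$ be independent with law
$\mu^*(0)$. Then $\dbP(\mathcal A\,|\,\xi_1,\dots,\xi_N)\to\mathbf 1_{\mathcal A}$
a.s., for every $\mathcal A\in\sgm\{\alpha(s):s\le0\}$.

{\rm(iii)} Let $\cK\subset\cP_2$ be closed. Suppose that, for some $x$ and every
initial regime, $\operatorname{dist}(\mu_T(T/2),\cK)\to0$ in probability as
$T\to\infty$. Then $\cK$ contains a homeomorphic copy of $[0,1]^p$ for every $p$.

{\rm(iv)} For every $\nu\in\cP_2$ and $t>0$, the distributions of
$\Phi_{0,t}(\nu)$ and $\mu^*(t)$ are mutually singular, in spite of
\eqref{ergodic}.
\end{corollary}

\begin{proof}
(i) This follows from Theorem \ref{thm2} and stationarity.

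(ii) The empirical measures of the sample converge to $\mu^*(0)$. So $\mathcal A$
is measurable with respect to the whole sample, and L\'evy's zero-one law applies.

(iii) By \eqref{twosided} and stationarity,
$\mu^*(1)=\Phi_{0,1}(\mu^*(0))\in\cK$ almost surely. Condition on
$(\alpha(0),\mu^*(0))$. We obtain a pair $(\imath,\nu)$ with the following
property. For almost every history $h$ of duration $1$ that starts in $\imath$, the
law $\Phi_h(\nu)$ lies in $\cK$ and the corresponding ancestry is regular.

Fix a sequence of regimes with $p$ jumps. By continuity, $\Phi_h(\nu)\in\cK$ on the
whole simplex of jump times. Regularity is an open condition, so it holds on some
closed $p$-dimensional cube. On this cube $h\mapsto\Phi_h(\nu)$ is continuous, and
it is injective by Proposition \ref{free2}. It is therefore an embedding.

(iv) Let $\mathcal B$ be the set of laws $\Phi_h(\nu)$, where $h$ has duration $t$
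and the mean is outside $\cE$ at each jump. This set is $\sigma$-compact, and
$\Phi_{0,t}(\nu)\in\mathcal B$ almost surely by Lemma \ref{avoid}. Almost surely
on the event $\{\mu^*(t)\in\mathcal B\}$, the law $\mu^*(t)$ has two regular
ancestries of duration $t$, which lead back to $\nu$ and to $\mu^*(0)$.
Proposition \ref{free2} then gives $\mu^*(0)=\nu$. This has probability zero,
because $\mu^*(0)$ determines the time of the last jump before $0$, which has a
density.
\end{proof}

The state dependence of the noise cannot be dropped.

\begin{proposition}\label{additive}
Suppose {\rm(A1)} and {\rm(A2)} hold and $\wh C_1\equiv0$. Then $\mu(t)$ and
$\mu^*(t)$ lie in the closed family of possibly degenerate Gaussian laws, which
has $n(n+3)/2$ parameters. For every $(x,\imath)$ and $t>0$, we have
$\sgm\{\mu(t)\}\ne\sF^\alpha_t$.
\end{proposition}

\begin{proof}
The diffusion coefficient in \eqref{frozen} is now deterministic, so the flows
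preserve Gaussian laws. Fix a sequence of regimes with $p>n(n+3)/2$ jumps. The
mean and covariance of $\mu(t)$ form a smooth function of the jump times, of rank
less than $p$. Near a point of maximal rank this function is, in suitable
coordinates, a projection with fibres of positive dimension. By Fubini's theorem
it is not injective on any set of full measure.
\end{proof}

The same count shows that, whatever $\wh C_1$ is, no finite list of moments of
$\mu(t)$ generates $\sF_t^\alpha$.

\begin{example}\label{ex}
Let $n=m=1$, and let $\alpha$ switch between $1$ and $-1$ at rate $\lambda$.
Consider
\[
dX=(u+\alpha)\,dt+(1+\e\alpha X)\,dW,\qquad J_T=\dbE\int_0^T(X^2+u^2)\,dt.
\]
Here $P_1=P_2=P$, where $P>0$ solves $P^2=1+\e^2P$. The closed-loop equation is
\[
dX=(-PX+\kappa\alpha)\,dt+(1+\e\alpha X)\,dW,\qquad
\kappa=\frac{2\lambda-\e P}{2\lambda+P}.
\]

For $\e=0$, the law $\mu^*(t)$ is Gaussian with variance $1/2$, and its mean solves
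$\dot y^*=-y^*+\kappa\alpha$. The stationary density of $(y^*/\kappa,\alpha)$ at
$(\rho,\pm1)$ is proportional to $(1\pm\rho)(1-\rho^2)^{\lambda-1}$ for
$|\rho|<1$. Hence
\[
\dbP\big(\alpha(t)=1\,\big|\,\mu^*(t)\big)=\tfrac12\big(1+y^*(t)/\kappa\big)\in(0,1),
\]
and the population does not even determine the current regime.

For every $\e\ne0$ we have $z_{\pm1}\equiv\mp1/\e$, so $\cE$ is empty and (H2)
holds. The distribution function of $\mu^*(t)$ is analytic except at
$-\alpha(t)/\e$, and it determines every jump that the chain has made before time
$t$. As $\e\to0$, the singular point escapes to infinity.
\end{example}

\section{Concluding Remarks}\label{sec5}

On the turnpike, the influence of past regimes on the population becomes
exponentially small. Under the hypotheses of Theorems \ref{thm1} and \ref{thm2},
it nevertheless leaves a complete record of them. These are statements about exact
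information. By \eqref{contr}, the reconstruction of the remote past is
ill-conditioned, and we have not obtained a rate in Corollary \ref{cor}(ii).

The finite past has been settled for almost every problem in every dimension. The
infinite past has been settled only under (H2), which is generic for $n=1$ but not
for $n\ge2$. Whether \eqref{memory*} holds under (H1) remains open, since Lemma
\ref{moments} requires moments of all orders. Scalar problems in which two of the
functions $z_\imath$ coincide identically are not covered either. They would
require the type of the singularity as well as its position.

\begin{thebibliography}{99}\small

\bibitem{BH} Y.~Bakhtin and T.~Hurth, Invariant densities for dynamical systems
with random switching, \emph{Nonlinearity} 25 (2012), 2937--2952.

\bibitem{BCJ} E.~Bayraktar, Z.~Cao and J.~Jian, Long-time behavior and turnpike
properties of linear-quadratic graphon mean field control problems,
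arXiv:2607.18000.

\bibitem{BJ1} E.~Bayraktar and J.~Jian, Ergodicity and turnpike properties of
linear-quadratic mean field control problems, arXiv:2502.08935.

\bibitem{BJ2} E.~Bayraktar and J.~Jian, Uniform-in-time convergence and turnpike
properties of linear-quadratic mean field control problems with common noise,
arXiv:2601.07815.

\bibitem{BLMZ} M.~Bena\"im, S.~Le~Borgne, F.~Malrieu and P.-A.~Zitt, Qualitative
properties of certain piecewise deterministic Markov processes, \emph{Ann. Inst.
H. Poincar\'e Probab. Statist.} 51 (2015), 1040--1075.

\bibitem{DTM} F.~Delarue, E.~Tanr\'e and R.~Maillet, Ergodicity of some stochastic
Fokker--Planck equations with additive common noise, arXiv:2405.09950.

\bibitem{DSS} R.~Dorfman, P.~A.~Samuelson and R.~M.~Solow, \emph{Linear
Programming and Economic Analysis}, McGraw-Hill, 1958.

\bibitem{ESS} L.~Escauriaza, G.~Seregin and V.~\v Sver\'ak, Backward uniqueness
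for the heat operator in half-space, \emph{Algebra i Analiz} 15 (2003), no.~1,
201--214.

\bibitem{Go} R.~Goodman, Analytic and entire vectors for representations of Lie
groups, \emph{Trans. Amer. Math. Soc.} 143 (1969), 55--76.

\bibitem{GK} Z.~Gruji\'c and I.~Kukavica, Space analyticity for the Navier--Stokes
and related equations with initial data in $L^p$, \emph{J. Funct. Anal.} 152
(1998), 447--466.

\bibitem{HM} M.~Hazewinkel and S.~I.~Marcus, On Lie algebras and finite
dimensional filtering, \emph{Stochastics} 7 (1982), 29--62.

\bibitem{IORT} L.~Izydorczyk, N.~Oudjane, F.~Russo and G.~Tessitore,
Fokker--Planck equations with terminal condition and related McKean probabilistic
representation, arXiv:2007.10628.

\bibitem{Ke} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer,
1995.

\bibitem{LMR} S.~D.~Lawley, J.~C.~Mattingly and M.~C.~Reed, Stochastic switching
in infinite dimensions with applications to random parabolic PDEs,
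arXiv:1407.2264.

\bibitem{MRW} H.~Mei, S.~Rachev and R.~Wang, Turnpike property of mean-field
linear-quadratic optimal control problems in infinite-horizon with regime
switching, arXiv:2511.01731.

\bibitem{MWaY} H.~Mei, R.~Wang and J.~Yong, Turnpike property of stochastic
linear-quadratic optimal control problems in large horizons with regime switching
I: Homogeneous cases, arXiv:2506.09337.

\bibitem{MWeY} H.~Mei, Q.~Wei and J.~Yong, Linear-quadratic optimal control for
mean-field stochastic differential equations in infinite-horizon with regime
switching, arXiv:2501.00981.

\bibitem{SWY} J.~Sun, H.~Wang and J.~Yong, Turnpike properties for stochastic
linear-quadratic optimal control problems, arXiv:2202.12699.

\bibitem{SY} J.~Sun and J.~Yong, Turnpike properties for mean-field
linear-quadratic optimal control problems, arXiv:2209.11466.

\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, The turnpike property in
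finite-dimensional nonlinear optimal control, \emph{J. Differential Equations} 258
(2015), 81--114.

\bibitem{VL} L.~Vu and D.~Liberzon, Invertibility of switched linear systems,
\emph{Automatica} 44 (2008), 949--958.

\end{thebibliography}
\end{document}
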